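# Minimax Rates for Regression with Set-Valued Outcomes and the Cost of Collecting over Selections

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately a regression function with set-valued outcomes can be estimated, and how much is lost by collecting the values of a point estimator over all precise data compatible with the observations. Outcomes are random convex compact sets in $\mathbb R^d$ with sub-Gaussian norm, and the $k$ covariates have a Lipschitz density. The conditional expectation is an arbitrary convex body moved by unknown affine maps with $m\ge2$ bounded derivatives. At an interior point and in Hausdorff distance, the minimax rate is $n^{-m/(2m+k)}$, although the support function need not be differentiable. For collection estimators, linear or not, the optimal rate does not depend on $m$. It is $n^{-2/(k+4)}$ if $d=1$, $(\log n/n)^{2/(k+d+3)}$ if $2\le d\le k$, and $n^{-1/(k+2)}$ if $d>k$. The same rates are optimal among all estimators that are never empty and are monotone under inclusion. In the middle regime, weighted Minkowski sums are polynomially slower.

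**Keywords:** Set-valued outcome data; partial identification; minimax rates; inclusion monotonicity; support function.

## 1 Introduction

Bracketed survey answers, interval-censored durations and aggregated records reveal an outcome $\boldsymbol y\in\mathbb R^d$ only through a set $\boldsymbol Y$ that contains it. Without assumptions on the position of $\boldsymbol y$ in $\boldsymbol Y$, the regression of $\boldsymbol y$ on covariates $\boldsymbol x\in\mathbb R^k$ is partially identified (Manski, 2003). Its identified set is the conditional selection expectation

$$M(x)=\mathbf E[\boldsymbol Y\mid \boldsymbol x=x]=\{\mathbf E[\boldsymbol y\mid\boldsymbol x=x]:\boldsymbol y\in\boldsymbol Y\text{ a.s.}\}.$$

A standard way to estimate such a set is to take an estimator $T$ designed for precise data and to report all the values it could have produced:

$$\hat M=\overline{\operatorname{conv}}\,\{T(\boldsymbol x_1,y_1,\dots,\boldsymbol x_n,y_n):y_i\in\boldsymbol Y_i\}.\tag{1}$$

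We call (1) a *collection estimator*. It is never empty. It is also *monotone*, meaning that more precise data never give a larger estimate.

Li, Molchanov, Molinari and Peng (2018) take $T$ to be the local linear smoother, so that (1) is a weighted Minkowski sum of the $\boldsymbol Y_i$. For $k=1$ they obtain the rate $n^{-2/5}$ when the support function of $M(x)$ is twice differentiable in $x$. They suggest local polynomials of higher order, and they set bias corrections aside because these may return the empty set. Their analysis raises two questions. What is the best attainable accuracy? Can it be reached by an estimator of the form (1)?

When $d\ge2$, smooth motion of a set does not make its support function smooth. The turning segment $\{(u,ux):|u|\le1\}$ has support function $|x|$ in the vertical direction. Turning segments arise when one records only a linear aggregate of two bounded outcomes, with coefficients that depend on the covariate, as in ecological inference (Cross and Manski, 2002). We therefore let $M(x)$ be the image of an arbitrary convex body under unknown affine maps with $m\ge2$ bounded derivatives in $x$.

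We answer both questions in this model, assuming a Lipschitz design density and sub-Gaussian responses. Theorem 4.4 gives the following optimal Hausdorff rates at an interior point.

| Estimators | $d=1$ | $2\le d\le k$ | $d>k$ |
|---|---|---|---|
| All, or all non-empty | $n^{-m/(2m+k)}$ | $n^{-m/(2m+k)}$ | $n^{-m/(2m+k)}$ |
| Monotone | $n^{-2/(k+4)}$ | $n^{-2/(k+4)}$ | $n^{-2/(k+4)}$ |
| Collection, or monotone and non-empty | $n^{-2/(k+4)}$ | $(\log n/n)^{2/(k+d+3)}$ | $n^{-1/(k+2)}$ |
| Weighted Minkowski sums | $n^{-2/(k+4)}$ | $n^{-1/(k+2)}$ | $n^{-1/(k+2)}$ |

The third row is the main result. With one covariate and a bivariate outcome, no choice of $T$ gives a rate better than $n^{-1/3}$, however smooth the motion is. The lower bounds in the last three rows hold already in a parametric submodel where the rate $n^{-1/2}$ is attainable. The upper bounds in these rows also hold for smooth nonlinear deformations of a convex body.

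**Related literature.** The construction (1) underlies the estimator of Beresteanu and Molinari (2008) and the collection regions of Schollmeyer and Augustin (2015). Couso and Dubois (2014) and Zaffalon and Miranda (2009) discuss its foundations. Inclusion monotonicity is a basic property in interval analysis (Moore, 1966). We know of no earlier minimax rates for these classes of estimators in set-valued regression.

Fréchet regression (Petersen and Müller, 2019; Schötz, 2022) can be applied to convex sets through the $L_2$ distance between support functions, see Kurisu, Okamoto and Otsu (2025). Im and Kurisu (2026) prove that $n^{-2/(k+4)}$ is the minimax rate for local Fréchet regression under second-order smoothness. Our first row extends the rates of Stone (1980), for every integer order $m\ge2$, to Hausdorff loss and to sets with turning faces.

The second row is a statistical counterpart of the saturation of positive operators (Korovkin, 1960), whose set-valued theory goes back to Vitale (1979). Its lower bound uses a truncated parabola, a device familiar from conditional moment inequalities (Armstrong, 2014). The further loss for $d\ge2$ comes from a different mechanism, of Helly type. We also borrow three general techniques: fitting a point to directional estimates (e.g., Lugosi and Mendelson, 2019), iterated differences of group-valued maps (Leibman, 2002), and lower bounds from mixtures (Tsybakov, 2009).

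**Structure of the paper.** Section 2 introduces the model. Section 3 constructs the estimators, and Section 4 gives the optimal rates. Section 5 proves a sharp efficiency bound for monotone estimators in the setting of Li et al. (2018). Section 6 concludes. Proofs are in Appendix A.

## 2 Notation and preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $t^+=\max(t,0)$, and $U$ and $\mathbb B$ for the closed unit balls of $\mathbb R^k$ and $\mathbb R^d$. A convex body is a non-empty compact convex set, possibly without interior. For such a set $Y$, let $s(Y,v)=\max_{y\in Y}v^\top y$ and $\|Y\|=\max_{y\in Y}\|y\|$. The Hausdorff distance between convex bodies is

$$d_H(Y,Y')=\max_{v\in\mathbb S^{d-1}}|s(Y,v)-s(Y',v)|.$$

The distance to the empty set is infinite. Selection expectations satisfy $s(M(x),v)=\mathbf E[s(\boldsymbol Y,v)\mid\boldsymbol x=x]$, see Molchanov (2017).

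We observe i.i.d. copies $(\boldsymbol x_i,\boldsymbol Y_i)$, $i=1,\dots,n$, of $(\boldsymbol x,\boldsymbol Y)$, where $\boldsymbol Y$ is a random convex body. The target is $K=M(0)$. For $W\subset U$, let $\mathbb A_W$ denote the sample average over the observations with $\boldsymbol x_i\in W$, and let $\mathbf E_W=\mathbf E[\,\cdot\mid\boldsymbol x\in W]$.

Fix an integer $m\ge2$, a level $\alpha\in(0,1/2)$, and a constant $L$ that is sufficiently large in terms of $k,d,m$. Unless stated otherwise, constants $C$ and those implied by $\asymp$ depend only on $k,d,m,L,\alpha$ and on the constant $\Lambda$ below. The sample size is taken sufficiently large.

**Assumption A** (Design). *The vector $\boldsymbol x$ takes values in $U$. Its density $f$ is $L$-Lipschitz on $U$, and $f(0)\ge1/L$.*

**Assumption B** (Observed responses). *For all $x\in U$, $\mathbf E[\exp(\|\boldsymbol Y\|^2/L^2)\mid\boldsymbol x=x]\le2$.*

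In particular, $\|M(x)\|\le L$.

**Assumption C** (Affine motion). *$M(x)=A(x)K+b(x)$, where $A(0)=I$ and $b(0)=0$. The partial derivatives of orders $1,\dots,m$ of the entries of $A$ and $b$ are continuous and bounded by $L$ on $U$.*

Let $\mathcal P_m$ be the family of distributions satisfying Assumptions A–C. Most of our upper bounds need less than Assumption C. It suffices that the points and the supporting half-spaces of $K$ can be moved linearly, with second-order error.

**Assumption D** (Smooth deformation). *There is a constant $\Lambda$ such that:*

*(i) for each $z\in K$ there is a matrix $V$ with $\|V\|\le\Lambda$ and $\operatorname{dist}(z+Vx,M(x))\le\Lambda\|x\|^2$ on $U$;*

*(ii) for each $v\in\mathbb S^{d-1}$ there are a matrix $B_v$ and a vector $\beta_v$, of norm at most $\Lambda$, with*
$$s(M(x),v+B_vx)\le s(K,v)+\beta_v^\top x+\Lambda\|x\|^2,\qquad x\in U.$$

**Lemma 2.1.** *Let Assumption B hold. Then Assumption C implies Assumption D with $\Lambda=\Lambda(k,d,L)$. Assumption D also holds, with $\Lambda$ depending in addition on $\Phi$, if $M(x)=\Phi(x,K)$ for a $C^3$ family of diffeomorphisms $\Phi(x,\cdot)$ of $\mathbb R^d$ with $\Phi(0,\cdot)$ the identity.*

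*Proof.* See Appendix A. □

An estimator maps each sample of covariates and convex bodies to a closed subset of $\mathbb R^d$. It is *non-empty* if its value is never empty. It is *monotone* if, for fixed covariates, $Y_i\subset Y_i'$ for all $i$ implies $\hat M(Y_1,\dots,Y_n)\subset\hat M(Y_1',\dots,Y_n')$. A *collection estimator* has the form (1) for an arbitrary map $T:(U\times\mathbb R^d)^n\to\mathbb R^d$. A *weighted Minkowski sum* is $\sum_i\ell_i\boldsymbol Y_i$, with real weights that are measurable functions of the covariates alone.

Weighted Minkowski sums are collection estimators. Collection estimators are monotone and non-empty, whether or not the convex hull is taken in (1).

We say that $\hat M$ *has radius $r$* on a family of distributions if each of them satisfies

$$\mathbf P\big(d_H(\hat M,K)\le r\big)\ge1-\alpha.$$

On this event the error tube $\hat M+r\mathbb B$ contains $K$ and lies inside $K+2r\mathbb B$. Events that are not known to be measurable are assigned their inner probability. For a class $\mathcal E$ of estimators, $R_n(\mathcal E)$ is the infimum of the radii of its members on $\mathcal P_m$.

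## 3 Nonparametric smoothing for moving sets

We construct three estimators. Each is defined to be $\{0\}$ if one of its windows contains no design point.

**A collection estimator.** Put $q=\min(d-1,k)$ and

$$\psi_n=\Big(\frac{\lambda_n}{n}\Big)^{2/(k+q+4)},\qquad \lambda_n=\begin{cases}\log n,&0<q<k,\\1,&q\in\{0,k\}.\end{cases}\tag{2}$$

This is the rate in the third row of the table. Let $\delta=\psi_n$, and write $\Pi_F$ for the orthogonal projection onto a subspace $F\subset\mathbb R^k$. Choose a $\sqrt\delta$-net $\mathcal N$ of the $q$-dimensional subspaces in the metric $\|\Pi_F-\Pi_{F'}\|$, with $\log|\mathcal N|\le C\lambda_n$. The net is a singleton if $q\in\{0,k\}$. The windows

$$W_F=\{x:\|x\|\le\sqrt\delta,\ \|\Pi_Fx\|\le\delta\},\qquad F\in\mathcal N,$$

have volume of order $\delta^{(k+q)/2}$.

For precise outcomes $y=(y_1,\dots,y_n)$, a unit vector $v$ and a $d\times k$ matrix $B$, define

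$$u_y(v,B)=\max_{F\in\mathcal N}\ \max_{\|a\|\le(d+1)\Lambda}\ \mathbb A_{W_F}\big[(1+a^\top x_i)(v+Bx_i)^\top y_i\big].$$

This number serves as an upper bound for the regression in direction $v$, when that direction turns with velocity $B$. Let $T(y)$ be the point that violates these bounds least, that is, the minimizer of smallest norm of the convex and coercive function

$$G_y(z)=\max_{\|v\|=1,\ \|B\|\le\Lambda}\{v^\top z-u_y(v,B)\}.$$

We denote the resulting estimator (1) by $\hat M_{\rm col}$.

**A monotone estimator that may be empty.** Let $\delta=n^{-2/(k+4)}$ and $W=\sqrt\delta\,U$. For a sufficiently large constant $\tau$, put

$$\hat M_{\rm mon}=\Big\{z:\ v^\top z\le\min_{\|B\|\le\Lambda}\mathbb A_W\,s(\boldsymbol Y_i,v+B\boldsymbol x_i)+\tau\delta\ \text{ for all }v\in\mathbb S^{d-1}\Big\}.$$

**A non-empty estimator of higher order.** Let $h=n^{-1/(2m+k)}$ and $W=hU$. Let $\mathcal G$ consist of the motions $g_x(z)=A(x)z+b(x)$ such that $g_0$ is the identity and all entries are polynomials of degree less than $m$ with coefficients in $[-L,L]$. For $g\in\mathcal G$, undo the motion and take a Minkowski average:

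$$\hat K_g=\mathbb A_W\big[g_{\boldsymbol x_i}^{-1}\boldsymbol Y_i\big].$$

The motion is chosen by minimum distance. Let $\mathcal V_h$ consist of the maps

$$\phi(x)=(\rho-\|x/h-a\|)^+\,p(x),\qquad \rho\ge0,\quad\|a\|+\rho\le1,$$

where $p$ is an $\mathbb R^d$-valued polynomial of degree less than $m$ with coefficients in $[-1,1]$. Let $\hat g$ minimize the continuous function

$$\Gamma(g)=\sup_{\phi\in\mathcal V_h}\Big|\mathbb A_W\big[s(\boldsymbol Y_i,\phi(\boldsymbol x_i))-s(g_{\boldsymbol x_i}\hat K_g,\phi(\boldsymbol x_i))\big]\Big|$$

over the compact set $\mathcal G$. The estimator $\hat M_{\rm aff}=\hat K_{\hat g}$ is always a convex body.

## 4 Optimal rates for set-valued estimators

The first result is deterministic. It shows that the bounds $u_y(v,B)$ are nearly compatible for every data set, including the irregular selections that enter (1).

**Proposition 4.1.** *If every window $W_F$ contains a design point, then for all $y$,*
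$$G_y(T(y))\le(2\Lambda+\Lambda^2)\,\psi_n\max_{F\in\mathcal N}\mathbb A_{W_F}\|y_i\|.$$

*Proof.* See Appendix A. □

The next result replaces the Taylor expansion of the support function, which is unavailable under Assumption C.

**Proposition 4.2.** *Let Assumption A hold. Let $M$ and $M'$ be affine motions as in Assumption C, with derivatives and initial bodies bounded by a constant $L'$. For sufficiently small $h$ and $W=hU$,*
$$\sup_{x\in W}d_H(M(x),M'(x))\le C\sup_{\phi\in\mathcal V_h}\big|\mathbf E_W[s(M(\boldsymbol x),\phi(\boldsymbol x))-s(M'(\boldsymbol x),\phi(\boldsymbol x))]\big|+Ch^m.$$
*Here $C$ and the bound on $h$ may also depend on $L'$.*

*Proof.* See Appendix A. □

For the lower bounds we use a parametric family $\mathcal S\subset\mathcal P_m$. In it, $\boldsymbol x$ is uniform on $U$ and $\boldsymbol Y=M(\boldsymbol x)+\xi e_d$, where $\xi$ is an independent standard normal variable and $e_d$ is the last basis vector. The regression sets are the sheared boxes

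$$M(x)=\big\{(u,\ t+u^\top\Theta x+\theta_1\|x\|^2+\theta_0):u\in[-1,1]^{d-1},\ 0\le t\le\theta_2\big\},\tag{3}$$

with $\|\Theta\|,|\theta_0|,|\theta_1|\le1$ and $\theta_2\in[0,1]$. A single observation reveals $\theta_2$, and least squares applied to the sections at $u=0$ estimates $\theta_0$. Thus a radius of order $n^{-1/2}$ is attainable on $\mathcal S$.

**Proposition 4.3.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for all large $n$. Suppose a monotone estimator has radius $c\psi_n$ on $\mathcal S$. Then, for some distribution in $\mathcal S$ and some selection $\boldsymbol y$ of $\boldsymbol Y$, the estimator computed from the precise data $(\boldsymbol x_i,\{\boldsymbol y_i\})$ is empty with probability at least $1-2\alpha-\varepsilon$.*

*Proof.* See Appendix A. □

These propositions lead to the main theorem.

**Theorem 4.4.** *For all $k,d\ge1$ and $m\ge2$, the following hold under Assumptions A–C.*

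*(a) For the class of all estimators, and for the class of non-empty estimators, $R_n\asymp n^{-m/(2m+k)}$. The rate is attained by $\hat M_{\rm aff}$.*

*(b) For monotone estimators, $R_n\asymp n^{-2/(k+4)}$. The rate is attained by $\hat M_{\rm mon}$.*

*(c) For collection estimators, and for monotone non-empty estimators, $R_n\asymp\psi_n$. The rate is attained by $\hat M_{\rm col}$.*

*(d) For weighted Minkowski sums, $R_n\asymp n^{-2/(k+4)}$ if $d=1$, and $R_n\asymp n^{-1/(k+2)}$ if $d\ge2$.*

*In (b)–(d), the lower bounds hold on $\mathcal S$, and the upper bounds hold with Assumption D in place of Assumption C.*

*Proof.* See Appendix A. □

**Remark 4.5.** The exponent in (c) has a geometric explanation. Consider two faces separated by a gap $\delta$ at $x=0$. Curvature in $x$ closes the gap once $\|x\|\ge\sqrt\delta$. Tilting closes it already at distance $\delta$, but a face can tilt in only $d-1$ independent ways. The gap therefore survives on a set of volume of order $\delta^{(k+q)/2}$. Elsewhere the two models share a selection, so a monotone non-empty estimator cannot use those observations to separate its answers. When $0<q<k$ this set has many possible orientations, which produces the logarithm.

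**Remark 4.6.** The lower bound in (b) uses only sets whose support functions are quadratic in $x$. Hence, even if support functions are assumed to be smooth, no monotone estimator improves uniformly on $n^{-2/(k+4)}$. This applies to the Minkowski local polynomials of higher order suggested by Li et al. (2018), when the bandwidth does not depend on the outcomes.

## 5 Efficiency of the local linear smoother

For smooth support functions, monotonicity gives a lower bound with a sharp constant. Let $k=1$, fix a density $f$ as in Assumption A, and let $h_n=cn^{-1/5}$ for some $c>0$. Consider the random balls

$$\boldsymbol Y=\theta+(r-t\boldsymbol x^2)\mathbb B+\zeta,\qquad\|\theta\|<1,\quad|t|<r,\tag{4}$$

where $\zeta$ is an independent standard normal vector. Following Li et al. (2018), let

$$\mathrm{MSE}=\mathbf E\int_{\mathbb S^{d-1}}(s(\hat M,v)-s(K,v))^2\,dv,$$

with $dv$ the uniform probability measure. For their estimator with the Epanechnikov kernel and bandwidth $h_n$, the leading term in their Theorem 4.3 is

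$$V_n(t)=\frac{t^2h_n^4}{25}+\frac{3}{5nh_nf(0)}.$$

**Theorem 5.1.** *For every $c,\varepsilon>0$ there is $r$ such that, in model (4), every sequence of measurable monotone estimators satisfies*
$$\liminf_{n\to\infty}\ \sup_{\theta,t}\ \mathrm{MSE}/V_n(t)\ge1-\varepsilon.$$

*Proof.* See Appendix A. □

For precise data, Fan (1993) showed that this smoother is asymptotically minimax among linear estimators. Theorem 5.1 compares it with all monotone estimators. The proof is a one-sided version of the van Trees argument (Gill and Levit, 1995).

## 6 Conclusions

For convex bodies in smooth affine motion, set-valued regression can be estimated at the classical rates by an estimator that is never empty. Monotonicity limits the rate to that of second-order smoothing. For multivariate outcomes, requiring both properties costs a further power of $n$, and every collection estimator pays this cost.

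Our estimators use the smoothness constants, and we have not studied adaptation or computation. Part (a) of Theorem 4.4 is proved for affine motions only. Its extension to nonlinear deformations with $m>2$ remains open.

## A Proofs of Main Results

We begin with two standard probabilistic bounds.

**Lemma A.1.** *Let Assumption B hold and let $p=\mathbf P(\boldsymbol x\in W)$. Let the functions $\varphi_\theta(x,Y)$ be indexed by a subset of a ball of radius $C_0$ in $\mathbb R^{N_0}$. Suppose that, for $x\in W$, their absolute values and their Lipschitz constants in $\theta$ are at most $C_0(1+\|Y\|)$. If $1\le t\le np/8$, then with probability at least $1-5e^{-t}$ the set $W$ contains a design point and*
$$\sup_\theta|\mathbb A_W\varphi_\theta-\mathbf E_W\varphi_\theta|\le C(C_0,N_0,L)\sqrt{t/(np)}.$$

*Proof.* By Chernoff's inequality, the number $N$ of design points in $W$ is at least $np/2$, except with probability $e^{-np/8}$. Condition on their indices. The corresponding observations are then i.i.d., and the centered average has sub-Gaussian increments of norm at most $C\|\theta-\theta'\|/\sqrt N$. The entropy integral of the index set is bounded by a constant. Dudley's tail inequality (Vershynin, 2018, Theorem 8.1.6) bounds the oscillation of the process by $C\sqrt{t/N}$, except with probability $2e^{-t}$. The sub-Gaussian Hoeffding inequality gives the same bound at one fixed $\theta$. □

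**Lemma A.2.** *Fix a convex body $K_0$. Let $P_\gamma$ be the law of a sample with $\boldsymbol Y=K_0+(\xi-\gamma(\boldsymbol x))e_d$, where $\boldsymbol x$ and $\xi$ are as in $\mathcal S$. For $\gamma_1,\dots,\gamma_J:U\to[0,1]$,*
$$\Big\|\frac1J\sum_jP_{\gamma_j}-P_0\Big\|_{\rm TV}^2\le\frac1{J^2}\sum_{j,l}\exp\big(2n\,\mathbf E[\gamma_j(\boldsymbol x)\gamma_l(\boldsymbol x)]\big)-1.\tag{5}$$

*Proof.* The left side is at most the $\chi^2$ divergence. Under $P_0$, the product of the $j$th and $l$th likelihood ratios has mean $(\mathbf Ee^{\gamma_j(\boldsymbol x)\gamma_l(\boldsymbol x)})^n$. Now use $e^t\le1+2t$ on $[0,1]$. □

*Proof of Lemma 2.1.* In the affine case put $\Phi(x,z)=A(x)z+b(x)$. This map is invertible, with bounded inverse, for $x$ in a fixed ball around the origin. Since $\|M(x)\|\le L$, it suffices to verify Assumption D on such a ball. Part (i) is Taylor's formula for $x\mapsto\Phi(x,z)$.

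For (ii), choose $z\in K$ with $v^\top z=s(K,v)$. The function $y\mapsto v^\top\Phi(x,\cdot)^{-1}(y)$ attains its maximum over the convex set $M(x)$ at $\Phi(x,z)$. Its gradient there is $v(x)=\partial_z\Phi(x,z)^{-\top}v$, so

$$s(M(x),v(x))=v(x)^\top\Phi(x,z).$$

Both $v(x)$ and the right side have two bounded derivatives, and $s(M(x),\cdot)$ is $L$-Lipschitz. Expanding at $x=0$ gives (ii). □

*Proof of Proposition 4.1.* Write $\delta=\psi_n$. Call $(v,B)$ active if it attains the maximum defining $G_y(T(y))$. The origin lies in the convex hull of the active vectors $v$, since otherwise a small step in a separating direction would decrease $G_y$. By Carathéodory's theorem there are at most $d+1$ active pairs $(v_j,B_j)$ and convex weights $\mu_j$ with $\sum_j\mu_jv_j=0$. Thus

$$G_y(T(y))=-\sum_j\mu_ju_y(v_j,B_j).\tag{6}$$

We may assume $\mu_1\ge1/(d+1)$. Put $\bar B=\sum_j\mu_jB_j$, $a_1=-\bar B^\top v_1/\mu_1$, and $a_j=0$ for $j>1$. Then $\|a_1\|\le(d+1)\Lambda$ and

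$$\sum_j\mu_j(1+a_j^\top x)(v_j+B_jx)=(I-v_1v_1^\top)\bar Bx-(v_1^\top\bar Bx)B_1x.\tag{7}$$

The matrix $(I-v_1v_1^\top)\bar B$ has rank at most $q$, so its row space lies in a $q$-dimensional subspace $F'$. Choose $F\in\mathcal N$ with $\|\Pi_F-\Pi_{F'}\|\le\sqrt\delta$. On $W_F$ we have $\|\Pi_{F'}x\|\le2\delta$ and $\|x\|^2\le\delta$. Hence the norm of (7) is at most $(2\Lambda+\Lambda^2)\delta$ on $W_F$.

Bound each $u_y(v_j,B_j)$ from below by using this common window and the vector $a_j$. This gives

$$\sum_j\mu_ju_y(v_j,B_j)\ge-(2\Lambda+\Lambda^2)\,\delta\,\mathbb A_{W_F}\|y_i\|,$$

and (6) completes the proof. □

*Proof of Proposition 4.2.* Let $D(x,v)=s(M(x),v)-s(M'(x),v)$, and let $\Delta$ be the left side of the claimed inequality. Pass to homogeneous coordinates:

$$\bar K=K\times\{1\},\qquad \bar A(x)=\begin{pmatrix}A(x)&b(x)\\0&1\end{pmatrix},$$

and likewise for $M'$. On a fixed ball $\rho_0U$, the matrices $\bar A$, $\bar A'$ and their inverses have bounded $C^m$ norms. Put $H=\bar A^\top(\bar A')^{-\top}$. With $\pi$ the projection on the first $d$ coordinates,

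$$c_0(x,w):=s(\bar K,H(x)w)-s(\bar K',w)=D\big(x,\pi\bar A'(x)^{-\top}w\big).\tag{8}$$

*Step 1: multiplicative differences.* For $m\|t\|\le\rho_0/2$, define

$$S_0(x)=H(x),\qquad S_{\nu+1}(x)=S_\nu(x+t)^{-1}S_\nu(x),\quad 0\le\nu<m.$$

Each $S_\nu(x)$ is a product of the matrices $H(x+jt)^{\pm1}$, $0\le j\le\nu$. It and its inverse therefore have bounded derivatives up to order $m$, jointly in $(x,t)$. We have

$$S_{\nu+1}(x)-I=S_\nu(x+t)^{-1}\big(S_\nu(x)-S_\nu(x+t)\big).$$

By induction, the mean value theorem and the product rule give $\|S_\nu-I\|_{C^{m-\nu}}\le C\|t\|^\nu$. Here the norm is taken in $x$, on the ball of radius $\rho_0-\nu\|t\|$.

*Step 2: a telescoping identity.* For $\nu\ge1$ let $c_\nu(x,w)=s(\bar K',S_\nu(x)w)-s(\bar K',w)$. Since $S_\nu(x+t)S_{\nu+1}(x)=S_\nu(x)$, for $0\le\nu<m$ we have

$$c_{\nu+1}(x,w)=c_\nu(x,w)-c_\nu(x+t,S_{\nu+1}(x)w).$$

Iterating,

$$c_m(x,w)=c_0(x,w)+\sum_{l=1}^{2^m-1}\pm\,c_0\big(x+j_lt,\,Q_l(x,t)w\big).\tag{9}$$

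The signs and the integers $j_l\in\{1,\dots,m\}$ are fixed. Each $Q_l$ is a product of boundedly many matrices $H(x+jt)^{\pm1}$ with $0\le j\le m$. By Step 1, $|c_m(x,w)|\le C\|t\|^m\|w\|$.

*Step 3: averaging.* Fix $x\in hU$ and $v\in\mathbb S^{d-1}$. Take $w=\bar A'(x)^\top(v,0)$, so that $c_0(x,w)=D(x,v)$. Put $t=(x'-x)/m$, and average (9) over $x'$ with density proportional to $(1-\|x'\|/h)^+$.

In the $l$th term, the point $z=x+j_lt$ has density

$$C_lh^{-k}(\rho-\|z/h-a\|)^+,\qquad\rho=j_l/m,\quad a=(1-\rho)x/h,$$

where $C_l\le C$ and $\|a\|+\rho\le1$. By (8), this term equals $\pm D(z,v_l(z))$ with

$$v_l(z)=\pi\bar A'(z)^{-\top}Q_l\big(x,(z-x)/j_l\big)w.$$

The function $v_l$ has bounded $C^m$ norm on the support of the density. It is therefore within $Ch^m$ of a polynomial of degree less than $m$ with bounded coefficients. Since $D(z,\cdot)$ is Lipschitz and positively homogeneous, we obtain

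$$\Delta\le C\sup_{\phi\in\mathcal V_h}\Big|h^{-k}\int D(z,\phi(z))\,dz\Big|+Ch^m.$$

The conditional density of $\boldsymbol x$ on $W$ is $(1+O(h))/\operatorname{vol}(W)$, and $|D(z,\phi(z))|\le C\Delta$. Replacing the normalized integral by $\mathbf E_W$ thus adds at most $Ch\Delta$. For small $h$ this term is absorbed by the left side. □

*Proof of Proposition 4.3.* Let $\delta=3c\psi_n$ and $K_0=[-1,1]^{d-1}\times[0,1]$. The constant function $K_0$ has the form (3). For matrices $\Theta_1,\dots,\Theta_J$ specified below, so do

$$M_j(x)=\{(u,\ u^\top\Theta_jx+\|x\|^2-\delta):u\in[-1,1]^{d-1}\}.$$

All points of $M_j(0)$ are at distance $\delta$ from $K_0$. Put

$$\gamma_j(x)=(\delta-\|\Theta_jx\|_1-\|x\|^2)^+.$$

*Step 1: a common selection.* We claim that $M_j(x)$ meets $K_0-\gamma_j(x)e_d$ for every $x\in U$. If $\|x\|^2\ge\delta$, the point with $u=0$ belongs to both sets. Otherwise that point has height $\|x\|^2-\delta\le-\gamma_j(x)$. The greatest height in $M_j(x)$ is $\|\Theta_jx\|_1+\|x\|^2-\delta\ge-\gamma_j(x)$. Hence some point of $M_j(x)$ has height exactly $-\gamma_j(x)$, and this proves the claim. Let $p_j(x)$ be the point of smallest norm in the intersection.

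*Step 2: the shifts cannot be detected.* Each $\Theta_j$ will have $q$ orthonormal rows and all other rows zero. Then

$$n\,\mathbf E\gamma_j(\boldsymbol x)^2\le Cn\delta^{2+(k+q)/2}=Cc'\lambda_n,\qquad c'=(3c)^{(k+q+4)/2}.$$

If $q\in\{0,k\}$, take $J=1$. The right side of (5) is then at most $\varepsilon^2$ for small $c$.

If $0<q<k$, take $J=\lceil\delta^{-1/4}\rceil$, and let the nonzero rows of $\Theta_j$ be the linear forms

$$x^{(1)},\ \dots,\ x^{(q-1)},\quad x^{(q)}\cos(j/J)+x^{(q+1)}\sin(j/J).$$

Let $j\ne l$. On the support of $\gamma_j\gamma_l$, the pair $(x^{(q)},x^{(q+1)})$ lies in a parallelogram of area at most $8J\delta^2$. The first $q-1$ coordinates are bounded by $\delta$, and the last $k-q-1$ by $\sqrt\delta$. This support therefore has volume at most $C\delta^{(k+q)/2+1/4}$. The right side of (5) is at most

$$J^{-1}n^{Cc'}+\exp(Cc'\delta^{1/4}\log n)-1.$$

Since $J$ grows at least as a fixed positive power of $n$, this tends to zero when $c$ is small.

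*Step 3: coupling.* Let $r=c\psi_n=\delta/3$. Under $P_0$, the event $d_H(\hat M,K_0)\le r$ has probability at least $1-\alpha$. By Step 2, it has probability at least $1-\alpha-\varepsilon$ under $P_{\gamma_j}$ for some $j$. From the same variables $(\boldsymbol x_i,\xi_i)$, construct

$$\boldsymbol Y_i=M_j(\boldsymbol x_i)+\xi_ie_d,\qquad\boldsymbol Y_i'=K_0+(\xi_i-\gamma_j(\boldsymbol x_i))e_d,\qquad\boldsymbol y_i=p_j(\boldsymbol x_i)+\xi_ie_d.$$

With probability at least $1-2\alpha-\varepsilon$, the estimate from $(\boldsymbol Y_i)$ is within $r$ of $M_j(0)$ and the estimate from $(\boldsymbol Y_i')$ is within $r$ of $K_0$. The two estimates are then disjoint. But $\boldsymbol y_i\in\boldsymbol Y_i\cap\boldsymbol Y_i'$ for all $i$, so by monotonicity both contain the estimate from $(\{\boldsymbol y_i\})$. That estimate is therefore empty. □

*Proof of Theorem 4.4.* We prove the upper bounds first.

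*Upper bound in (a).* Let $K_g=\mathbf E_W[g_{\boldsymbol x}^{-1}\boldsymbol Y]$. Define $\Gamma_0$ as $\Gamma$, with $\mathbf E_W$ and $K_g$ in place of $\mathbb A_W$ and $\hat K_g$. On $W$, all motions in $\mathcal G$ are uniformly invertible. The identity $s(AY+b,v)=s(Y,A^\top v)+b^\top v$ shows that $g\mapsto K_g$ is bounded and Lipschitz. It also shows that Lemma A.1 applies to the two families

$$s(g_x^{-1}Y,v)\qquad\text{and}\qquad s(Y,\phi(x))-s(g_xK_g,\phi(x)),$$

indexed by $v\in\mathbb S^{d-1}$, by $(a,\rho)$ and by the polynomial coefficients. As $n\mathbf P(\boldsymbol x\in W)\asymp h^{-2m}$, with probability at least $1-\alpha$,

$$\sup_gd_H(\hat K_g,K_g)\le Ch^m,\qquad\sup_g|\Gamma(g)-\Gamma_0(g)|\le Ch^m.$$

Let $g^*\in\mathcal G$ be the Taylor polynomial of the true motion. Then $d_H(M(x),g_x^*K)\le Ch^m$ on $W$. It follows that $d_H(K_{g^*},K)\le Ch^m$ and $\Gamma_0(g^*)\le Ch^m$. Since $\Gamma(\hat g)\le\Gamma(g^*)$, also $\Gamma_0(\hat g)\le Ch^m$. Proposition 4.2 with $M'(x)=\hat g_xK_{\hat g}$ gives $d_H(K,K_{\hat g})\le Ch^m$. Hence $d_H(K,\hat M_{\rm aff})\le Ch^m$.

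*Two inequalities under Assumption D.* Let $W=-W\subset\sqrt\delta\,U$ have positive volume. Symmetry and Assumption A give $\|\mathbf E_W\boldsymbol x\|\le C\delta$. For a unit vector $v$, apply Assumption D(i) at a point $z\in K$ with $v^\top z=s(K,v)$. For $\|B\|\le\Lambda$ this yields

$$s(M(x),v+Bx)\ge(v+Bx)^\top(z+Vx)-C\|x\|^2.$$

For $\|a\|\le(d+1)\Lambda$ and small $\delta$, the factor $1+a^\top x$ is positive on $W$. Multiply the last inequality and Assumption D(ii) by this factor and average. All linear and higher-order terms contribute $O(\delta)$, so

$$\mathbf E_W[(1+a^\top\boldsymbol x)\,s(\boldsymbol Y,v+B\boldsymbol x)]\ge s(K,v)-C\delta\quad\text{for all }\|B\|\le\Lambda,\tag{10}$$

$$\mathbf E_W[(1+a^\top\boldsymbol x)\,s(\boldsymbol Y,v+B_v\boldsymbol x)]\le s(K,v)+C\delta.\tag{11}$$

The integrands form a family indexed by $(a,v,B)$ to which Lemma A.1 applies.

*Upper bound in (b).* Here $n\mathbf P(\boldsymbol x\in W)\asymp\delta^{-2}$. With probability at least $1-\alpha$, (10) and (11) hold for all $v$ with $\mathbb A_W$ in place of $\mathbf E_W$ and with a larger constant $C_1$. Taking $a=0$, the minimum in the definition of $\hat M_{\rm mon}$ is within $C_1\delta$ of $s(K,v)$. For $\tau\ge C_1$ we obtain $K\subset\hat M_{\rm mon}\subset K+(\tau+C_1)\delta\mathbb B$.

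*Upper bound in (c).* Now $\delta=\psi_n$ and $n\mathbf P(\boldsymbol x\in W_F)\asymp\lambda_n\delta^{-2}$. Apply Lemma A.1 with $t=\log(10|\mathcal N|/\alpha)\le C\lambda_n$ to the family above and to the function $\|Y\|$, and take a union bound over $F$. With probability at least $1-\alpha$, the sample versions of (10) and (11) hold on all windows, and $\max_F\mathbb A_{W_F}\|\boldsymbol Y_i\|\le C$. On this event Proposition 4.1 gives

$$v^\top T(y)\le u_y(v,B)+C\delta\tag{12}$$

simultaneously for all $v$, all $B$ and all choices $y_i\in\boldsymbol Y_i$.

Take $B=B_v$ and use $(v+B_v\boldsymbol x_i)^\top y_i\le s(\boldsymbol Y_i,v+B_v\boldsymbol x_i)$. By (11) and (12), $s(\hat M_{\rm col},v)\le s(K,v)+C\delta$.

Conversely, choose $y_i\in\boldsymbol Y_i$ with $v^\top y_i=s(\boldsymbol Y_i,v)$. By (10),

$$u_y(-v,0)=-\min_{F,a}\mathbb A_{W_F}[(1+a^\top\boldsymbol x_i)s(\boldsymbol Y_i,v)]\le-s(K,v)+C\delta.$$

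Inequality (12) at $(-v,0)$ now gives $v^\top T(y)\ge s(K,v)-C\delta$. Thus $d_H(\hat M_{\rm col},K)\le C\psi_n$.

*Upper bound in (d).* Use the plain average $\mathbb A_W\boldsymbol Y_i$. Assumption D implies $d_H(M(x),K)\le C\|x\|$. With $W=n^{-1/(k+2)}U$, Lemma A.1 then gives the rate $n^{-1/(k+2)}$.

If $d=1$, take $W$ as in (b). Use (10) with $a=0$ and $B=0$, and (11) with $a^\top=-vB_v$. The integrand in (11) becomes $(1-(B_v\boldsymbol x)^2)s(\boldsymbol Y,v)$, so the bias is $O(\delta)$. Lemma A.1 bounds the stochastic error by $C\delta$.

*Lower bound in (a).* This is the classical bound for precise data. Apply Lemma A.2 with $K_0=\{0\}$, $J=1$ and $\gamma(x)=ch^m\chi(x/h)$. Here $h=n^{-1/(2m+k)}$, and $\chi$ is a smooth function with values in $[0,1]$, support in $U$ and $\chi(0)=1$. For small $c$, both distributions lie in $\mathcal P_m$ and $\|P_\gamma-P_0\|_{\rm TV}<1-2\alpha$. The two targets are $ch^m$ apart, so no estimator has radius less than $ch^m/2$.

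*Lower bound in (b).* Use the construction in the proof of Proposition 4.3 with $J=1$, $\Theta_1=0$ and $\delta=cn^{-2/(k+4)}$. Then $M_1(x)\subset K_0-\gamma_1(x)e_d$, so the coupled samples satisfy $\boldsymbol Y_i\subset\boldsymbol Y_i'$. Moreover, $n\mathbf E\gamma_1(\boldsymbol x)^2\le Cc^{(k+4)/2}$. For small $c$, Lemma A.2 gives $\|P_{\gamma_1}-P_0\|_{\rm TV}<1-2\alpha$.

Suppose a monotone estimator has radius $\delta/3$ on $\mathcal S$. With positive probability, the estimate from $(\boldsymbol Y_i)$ is within $\delta/3$ of $M_1(0)$ and the estimate from $(\boldsymbol Y_i')$ is within $\delta/3$ of $K_0$. The first is then non-empty and disjoint from the second. This contradicts monotonicity.

*Lower bound in (c).* Apply Proposition 4.3 with $\varepsilon<1-2\alpha$.

*Lower bound in (d).* For $d=1$ this follows from (b). Let $d\ge2$, and suppose $\sum_i\ell_i\boldsymbol Y_i$ has radius $r\le1/2$ on $\mathcal S$. In (3) take $\theta_0=\theta_1=\theta_2=0$, and let the only nonzero row of $\Theta$ be $\vartheta^\top$, with $\vartheta$ drawn uniformly from $\mathbb S^{k-1}$. Comparing support functions in the directions $e_1$ and $\pm e_d$ shows that $d_H(\hat M,K)\le r$ implies

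$$\sum_i|\ell_i|\ge\frac12,\qquad\sum_i|\ell_i|\,|\vartheta^\top\boldsymbol x_i|\le r,\qquad\Big|\sum_i\ell_i\xi_i\Big|\le r.\tag{13}$$

Let $\rho=n^{-1/(k+2)}$ and $\mathcal I=\{i:\|\boldsymbol x_i\|\le\rho\}$. Condition on covariates for which the first inequality in (13) holds.

If $\sum_{i\in\mathcal I}|\ell_i|\ge1/4$, then $\sum_i\ell_i^2\ge1/(16|\mathcal I|)$. The third inequality then has probability at most $4r\sqrt{|\mathcal I|}$.

Otherwise the absolute weight outside $\mathcal I$ is at least $1/4$. The second inequality forces at least half of that weight onto indices with $|\vartheta^\top\boldsymbol x_i|\le8r$. Each $i\notin\mathcal I$ has this property with probability at most $Cr/\rho$. By Markov's inequality, the second inequality has probability at most $Cr/\rho$.

Finally, $\mathbf E\sqrt{|\mathcal I|}\le C\sqrt{n\rho^k}=C/\rho$. Therefore $1-\alpha\le Cr/\rho$, as required. □

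*Proof of Theorem 5.1.* Fix $v\in\mathbb S^{d-1}$ and write $h=h_n$. Let $S$ be $s(\hat M,v)$ truncated to $[r-1,r+1]$. Truncation preserves monotonicity and does not increase the error. Put $\mathsf e=S-r-v^\top\theta$, $\omega=(\theta,t)$, $\dot\omega=(h^2v,1)$ and $\gamma(x)=(h^2-x^2)^+$.

Let $\boldsymbol Y^\omega$ denote the set (4). Since $0\le h^2-\gamma(x)\le x^2$, for small $\eta>0$ we have

$$\boldsymbol Y_i^{\omega+\eta\dot\omega}\subset\boldsymbol Y_i^\omega+\eta\gamma(\boldsymbol x_i)v.$$

Let $Z=\sum_i\gamma(\boldsymbol x_i)v^\top\zeta_i$. Monotonicity and a Gaussian change of measure give

$$\mathbf E_{\omega+\eta\dot\omega}[\mathsf e]+\eta h^2\le\mathbf E_\omega\Big[\mathsf e\,\exp\Big(\eta Z-\frac{\eta^2}2\sum_i\gamma(\boldsymbol x_i)^2\Big)\Big].$$

Integrate against a smooth prior density $\pi_1(\theta)\pi_2(t)$ with finite Fisher information and compact support inside the parameter set. On the left, change variables to move the shift onto the prior. Both sides agree at $\eta=0$, and both are now differentiable there because $\mathsf e$ is bounded. Comparing derivatives,

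$$h^2\le\mathbf E\big[\mathsf e\,\big(Z+h^2v^\top\nabla\log\pi_1(\theta)+(\log\pi_2)'(t)\big)\big],$$

where the expectation includes the prior. The three summands are centered and independent, and $\mathbf EZ^2\to I_0:=\frac{16}{15}c^5f(0)$. Let $I(\pi_2)$ be the Fisher information of $\pi_2$. The Cauchy–Schwarz inequality gives, uniformly in $v$,

$$\mathbf E\,\mathsf e^2\ge\frac{h^4}{I_0+I(\pi_2)+o(1)}.$$

Integrating over $v$ gives the same bound for the prior mean of the MSE. Also, $V_n(t)=h^4(t^2+16/I_0)/25$. The supremum of $\mathrm{MSE}/V_n(t)$ is at least the ratio of the prior means. Its lower limit is therefore at least

$$\frac{25}{\big(I_0+I(\pi_2)\big)\big(\int t^2\pi_2(t)\,dt+16/I_0\big)}.$$

Take $\pi_2$ proportional to $\chi(t/r)^2$ times the $N(0,4/I_0)$ density, where $\chi$ is smooth, has compact support in $(-1,1)$, and equals one near zero. As $r\to\infty$, we have $I(\pi_2)\to I_0/4$ and $\int t^2\pi_2(t)\,dt\to4/I_0$. The last display then tends to one. □

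## References

Armstrong, T. B. (2014). Weighted KS statistics for inference on conditional moment inequalities. *J. Econometrics 181*, 92–116.

Beresteanu, A. and F. Molinari (2008). Asymptotic properties for a class of partially identified models. *Econometrica 76*, 763–814.

Couso, I. and D. Dubois (2014). Statistical reasoning with set-valued information: ontic vs. epistemic views. *Internat. J. Approx. Reason. 55*, 1502–1518.

Cross, P. J. and C. F. Manski (2002). Regressions, short and long. *Econometrica 70*, 357–368.

Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies. *Ann. Statist. 21*, 196–216.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli 1*, 59–79.

Im, C. J. and D. Kurisu (2026). Robust local Fréchet regression: nonasymptotic theory and minimax optimality. arXiv:2610.23757.

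Korovkin, P. P. (1960). *Linear Operators and Approximation Theory.* Delhi: Hindustan Publishing.

Kurisu, D., Y. Okamoto, and T. Otsu (2025). Random sets from the perspective of metric statistics. arXiv:2511.13440.

Leibman, A. (2002). Polynomial mappings of groups. *Israel J. Math. 129*, 29–60.

Li, Q., I. Molchanov, F. Molinari, and S. Peng (2018). Local regression smoothers with set-valued outcome data. Version of September 17, 2018. Published in *Internat. J. Approx. Reason. 128* (2021), 129–150.

Lugosi, G. and S. Mendelson (2019). Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields 175*, 957–973.

Manski, C. F. (2003). *Partial Identification of Probability Distributions.* New York: Springer.

Molchanov, I. (2017). *Theory of Random Sets* (2nd ed.). London: Springer.

Moore, R. E. (1966). *Interval Analysis.* Englewood Cliffs: Prentice-Hall.

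Petersen, A. and H.-G. Müller (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist. 47*, 691–719.

Schollmeyer, G. and T. Augustin (2015). Statistical modeling under partial identification: distinguishing three types of identification regions in regression analysis with interval data. *Internat. J. Approx. Reason. 56*, 224–248.

Schötz, C. (2022). Nonparametric regression in nonstandard spaces. *Electron. J. Stat. 16*, 4679–4741.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist. 8*, 1348–1360.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* New York: Springer.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge: Cambridge University Press.

Vitale, R. A. (1979). Approximation of convex set-valued functions. *J. Approx. Theory 26*, 301–316.

Zaffalon, M. and E. Miranda (2009). Conservative inference rule for uncertain reasoning under incompleteness. *J. Artificial Intelligence Res. 34*, 757–821.
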